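# A Cube-Root Law for Agreement Between Conformal and Other Uncertainty Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi and Samavi (2023) convert the size of a conformal prediction set into an uncertainty interval, so that it can be compared with Bayesian and evidential uncertainty. We determine how far this comparability can be taken. Suppose that set sizes must order the inputs as some instance-wise uncertainty measure does. With $K$ labels, every such measure inflates the mean set size by a factor of order $K^{1/3}$ on some population. We construct a measure that attains this order. The optimal factor is asymptotic to $(K/4)^{1/3}$ as $K$ grows and the error level tends to zero. Entropy and all other Schur-concave measures are polynomially worse, with a factor of at least $\sqrt K/4$. We also give matching bounds when agreement is required only up to the width of the uncertainty interval, when one measure must serve several error levels, and when coverage is relaxed.

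## Introduction

A diagnostic classifier may report its uncertainty in two ways. It can give a number, such as an ensemble's entropy or an evidential score. It can also give a list of candidate diagnoses, obtained by Conformal Prediction (CP). A clinician who sees both will expect the case with the higher number to have the longer list.

Two patients show why this is hard to arrange. For the first, a few diagnoses are equally likely. The second very probably has one common condition, but might have any of many rare ones. Where the first kind of patient is unusual, the cheapest way to reach a coverage target can be to give the first a full list and the second a single label. With another mix of patients, the same target can call for a very long list for the second. A score computed from the patient alone must rank the two in the same way in both clinics.

Karimi and Samavi (2023) put set size on a scale shared with other uncertainty measures, using an interval whose width is of order $1/n$ for $n$ calibration points. They also note a tension among coverage, small sets and *adaptivity*, the requirement that size reflect instance-wise uncertainty. They do not claim that their quantity agrees with another measure, and they do not quantify the tension. We ask what agreement must cost when both the measure and the predictor are chosen as well as possible.

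We make two contributions: (1) lower bounds that hold for every uncertainty measure and every predictor, even one that knows the distribution, and (2) explicit measures that match them. With error level $\delta$, the results are as follows.

| Requirement | Least worst-case inflation of mean size |
|---|---|
| Agreement at one level | $\Theta(K^{1/3})$, and $\sim(K/4)^{1/3}$ as $K\to\infty$, $\delta\to0$ |
| Agreement within the Karimi–Samavi intervals | $\Theta(\min\{K^{1/3},\sqrt{n/\delta}\})$ |
| One measure for levels spanning a ratio $\rho$ | $\Theta(\min\{(\rho K)^{1/3},\sqrt K\})$ |
| A Schur-concave measure | $\Theta(\sqrt K)$ |
| Error allowed to rise to $\delta+\gamma\le2\delta$ | $\Theta(\min\{K^{1/3},\sqrt\delta/\gamma\})$ |

## Background on Conformal Prediction

Fix a score $S(x,y)$ and put $j=\lceil(n+1)(1-\delta)\rceil\le n$. Split CP takes the $j$th smallest of $n$ calibration scores, $\widehat q$, and returns $\mathcal C(x)=\{y:S(x,y)\le\widehat q\}$.

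**Theorem 1 (Split Conformal Coverage; Papadopoulos et al. 2002; Vovk 2012).** *For i.i.d. calibration and test data, $\mathbb P(Y\in\mathcal C(X))\ge1-\delta$. If $S(X,Y)$ has a continuous distribution, the error probability given the calibration data has law $\mathrm{Beta}(n+1-j,j)$.*

For a set of size $m\ge1$, Karimi and Samavi put $\widehat u=(m+\delta-1)/K$ and report the interval $[\mathcal L(m),\min\{\mathcal H(m),1\}]$, where
$$
\mathcal L(m)=(1-\delta)\widehat u+\delta-\frac1{n+1},\qquad 
\mathcal H(m)=\mathcal L(m)+\frac{1+\widehat u}{n+1}. \tag{1}
$$
They assign maximal uncertainty to the empty set, so it should not count as a saving. We therefore consider nonempty sets. Throughout, $K\ge4$ and error levels lie in $(0,1/4]$.

Each input $x\in\mathcal X$ has a conditional label distribution $p(x)$, with sorted entries $p_1(x)\ge\dots\ge p_K(x)$. We assume that every probability vector occurs at some input. A *population* is a distribution $\mu$ of $X$ on $\mathcal X$.

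A predictor may use calibration data, randomization and knowledge of $\mu$ and $p$. Its *profile* is its expected size $m(x)=\mathbb E|\mathcal C(x)|\ge1$. Let $T_x$ be the piecewise linear interpolation of $k\mapsto\sum_{i>k}p_i(x)$ on $[0,K]$, extended by zero beyond $K$. It is convex and nonincreasing.

A random set of expected size at most $t$ misses the label at $x$ with probability at least $T_x(t)$. Equality holds for the top $\lfloor t+V\rfloor$ labels, with $V$ uniform on $[0,1)$. It is therefore enough to study profiles. Define
$$
\operatorname{err}(m)=\mathbb E\,T_X(m(X)),\qquad 
s(\delta)=\min\{\mathbb E\,m(X):\operatorname{err}(m)\le\delta\}.
$$
The minimum is attained by keeping the top label and thresholding the other probabilities, with randomization at ties (cf. Sadinle, Lei, and Wasserman 2019). We allow profiles to exceed $K$, since truncating at $K$ preserves every property we require.

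## Related Work

Sadinle, Lei, and Wasserman (2019) identify the smallest sets with given marginal coverage. APS (Romano, Sesia, and Candès 2020) and RAPS (Angelopoulos et al. 2021) accept larger sets in return for adaptivity, which they assess mainly through conditional or size-stratified coverage.

The closest theoretical work is that of Lorieul, Joly, and Shasha (2021), who compare sets of constant size with sets of unrestricted size. They characterize when constant size is optimal and give distribution-dependent bounds on the error gap. In our terms, they treat the constant uncertainty measure. We optimize over all measures.

Correia et al. (2024) bound conditional entropy using conformal sets, and Zhang and Bates (2026) relate prediction sets to generalized entropies. Chau et al. (2026) build uncertainty rankings from conformal sets at all levels. Hagos and Lundström (2025) measure the rank correlation between set size and softmax entropy, reporting values from about $0.1$ to $0.95$. We know of no earlier worst-case bound on the cost of making set sizes follow an arbitrary uncertainty measure.

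Our construction has two known ingredients. The capped count $\sum_i\min\{1,p_i/\tau\}$ is, up to scale, the Bayes risk for the size-plus-error loss of Ha (1997), a loss also used by Zhang and Bates. This count is Schur-concave, and hence suboptimal by Theorem 4. Our improvement comes from discarding its smallest terms. Dividing a score by a difficulty estimate is the idea behind normalized conformal scores (Papadopoulos et al. 2002).

## Agreement of Uncertainty Measures with Prediction Sets

An *uncertainty measure* is any measurable function $h:\mathcal X\to\mathbb R$. It may depend on the true conditional probabilities or on any pretrained model, but it is fixed before the population is chosen. For an integer $0\le\Delta<K$, a profile is *$\Delta$-concordant* with $h$ if
$$
h(x)\le h(x')\quad\Longrightarrow\quad m(x)\le m(x')+\Delta. \tag{2}
$$
For $\Delta=0$, this says that size is a nondecreasing function of $h$. Rounding with one common $V$ turns a concordant profile into sets whose realized sizes satisfy (2).

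Let $s_{h,\Delta}(\delta)$ be the infimum of $\mathbb Em$ over $\Delta$-concordant profiles with error at most $\delta$. For a set $I$ of levels, the *price* of $h$ and the optimal price are
$$
\Pi(h;I,\Delta)=\sup_{\mu,\ \delta\in I}\frac{s_{h,\Delta}(\delta)}{s(\delta)},\qquad 
\Pi^*(I,\Delta)=\inf_h\Pi(h;I,\Delta).
$$
The first lemma below is used in the constructions. The second yields all the lower bounds.

**Lemma 1 (Padding).** *If $\operatorname{err}(m)\le\delta+\eta$ with $\eta\ge0$, then $\operatorname{err}(m+K\eta/\delta)\le\delta$.*

*Proof.* Convexity and $T_x(K)=0$ give $T_x(m+t)\le(1-t/K)_+T_x(m)$ for $t\ge0$. Also $(1-\eta/\delta)_+(\delta+\eta)\le\delta$. ∎

An input has *type* $(N,\sigma)$ if its label distribution is $(1-N\sigma,\sigma,\dots,\sigma,0,\dots,0)$, with $N$ copies of $\sigma$. We require $1\le N<K$ and $0\le\sigma\le1/(N+1)$. For such an input, $T_x(1+z)=\sigma(N-z)_+$.

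**Lemma 2 (Cost of One Comparison).** *Let a finite population have inputs $i$ of types $(N_i,\sigma_i)$ and masses $w_i>0$. Partition them into groups $G$ and $B$, and put*
$$\delta=\sum_{i\in B}w_iN_i\sigma_i>0,\qquad\beta=\max_{i\in B}\sigma_i.$$
*Then $s(\delta)\le1+\sum_{i\in G}w_iN_i$.*

*Suppose that $h(a)\le h(b)$ for two of these inputs, with $a\in G$ and $\sigma_a>0$. Let $m$ be $\Delta$-concordant with error at most $\delta+\gamma$. Put $Z=\mathbb Em-1$ and $Q=N_a-\Delta-\gamma/(w_a\sigma_a)$. Then*
$$
Z\ge\frac{Q}{1/w_b+\beta/(w_a\sigma_a)}. \tag{3}
$$
*If also $b\in G$, then*
$$
Z\ge Q\min\{w_b,\ w_a\sigma_a/\beta\}. \tag{4}
$$

*Proof.* For the first claim, use the whole support on $G$ and one label on $B$.

For the others, put $z_i=m(i)-1$ and $Z_B=\sum_{i\in B}w_iz_i$. Then
$$
\delta+\gamma\ge\operatorname{err}(m)\ge w_a\sigma_a(N_a-z_a)+\delta-\beta Z_B.
$$
Since $z_a\le z_b+\Delta$, we obtain $Q\le z_b+\beta Z_B/(w_a\sigma_a)$. Each of $w_bz_b$ and $Z_B$ is at most $Z$, which gives (3). If $b\in G$, their sum is at most $Z$, which gives (4). ∎

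We take $\gamma=0$ until Theorem 5.

To define the optimal measure, let $I=[\delta_-,\delta_+]$ and put $\rho=\delta_+/\delta_-$, $R=(\rho K/4)^{1/3}\ge1$ and $\tau=\delta_+/R$. Set
$$
h^\circ(x)=\sum_{i=2}^K\psi\!\left(\frac{p_i(x)}{\tau}\right),\qquad
\psi(v)=\begin{cases}0,&v<1/(4R),\\ \min\{1,v\},&v\ge1/(4R).\end{cases} \tag{5}
$$
This counts likely alternatives fully, less likely ones fractionally, and very unlikely ones not at all.

**Theorem 2 (Cube-Root Law).**

*(a) $\Pi(h^\circ;I,0)\le(\rho K/4)^{1/3}+3$. The bound is achieved by profiles $1+t+\theta h^\circ$ with constants $t,\theta\ge0$.*

*(b) If $r=\lfloor((K-1)/4)^{1/3}\rfloor\ge2$, then every uncertainty measure satisfies*
$$
\Pi(h;\{\delta\},0)\ge\min\left\{\frac{r+1}{(1+\sqrt\delta)^2},\ r-\frac32\sqrt r\right\}.
$$

*Hence $\Pi^*(\{\delta\},0)=\Theta(K^{1/3})$ uniformly in $\delta$. It is asymptotic to $(K/4)^{1/3}$ whenever $K\to\infty$ and $\delta\to0$, at any relative rates.*

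*Proof of (a).* Fix a population and $\delta\in I$. Let $\pi_i(x)$ be the probability that an optimal predictor includes the label of rank $i$, with $\pi_1=1$. Write $v_i=p_i/\tau$, $\psi_i=\psi(v_i)$ and $\langle f\rangle=\mathbb E\sum_{i\ge2}f_i(X)$. Put
$$
Z=\langle\pi\rangle=s(\delta)-1,\qquad W=\langle(1-\pi)\psi\rangle.
$$
Since $\psi_i\le v_i$, we have $W\le\delta/\tau\le R$. Also $\mathbb Eh^\circ=\langle\pi\psi\rangle+W\le Z+W$.

Consider the random set that contains the top label and includes rank $i\ge2$ with probability $\min\{1,\theta\psi_i\}$. Its expected size is at most $1+\theta h^\circ$. Thus $\operatorname{err}(1+\theta h^\circ)\le\delta+\tau\ell(\theta)$, where
$$
\ell(\theta)=\big\langle\pi v(1-\theta\psi)_+\big\rangle-\big\langle(1-\pi)v\min\{1,\theta\psi\}\big\rangle.
$$
We have $K\tau/\delta\le4R^2$, so by Lemma 1, padding with $t=4R^2\ell(\theta)_+$ restores error at most $\delta$. It remains to find $\theta$ for which
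$$
J(\theta)=1+\theta\,\mathbb Eh^\circ+4R^2\ell(\theta)_+\le(R+3)(1+Z).
$$

*Case 1: $W\le Z/R$.* Draw $\theta$ uniformly from $[1,1+2R]$, so that its mean is $R+1$. We claim that, for every $v\ge0$,
$$
(R+1)\psi(v)+4R^2\,\mathbb E_\theta\big[v(1-\theta\psi(v))_+\big]\le R+1. \tag{6}
$$
If $v\ge1$, the second term vanishes. If $v<1/(4R)$, the left side is $4R^2v<R$. Otherwise the expectation is at most
$$
\frac1{2R}\int_1^{1/v}v(1-\theta v)\,d\theta=\frac{(1-v)^2}{4R},
$$
and $(R+1)v+R(1-v)^2\le R+1$. This proves (6).

Bound $\ell_+$ by the first term of $\ell$ and apply (6) to each label. This gives
$$
\mathbb E_\theta J(\theta)\le1+(R+1)(Z+W)\le1+\frac{(R+1)^2}{R}Z\le1+(R+3)Z.
$$
Some value of $\theta$ therefore suffices.

*Case 2: $W>Z/R$.* For $1\le\theta\le R$, the definition of $\psi$ gives
$$
v(1-\theta\psi(v))_+\le\frac1{4\theta},\qquad 
v\min\{1,\theta\psi(v)\}\ge\frac{\theta\psi(v)}{4R}.
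$$
For the second inequality, use $v\ge1/(4R)$ when $0<\theta\psi\le1$, and $v\ge\psi$ when $\theta\psi>1$. Consequently
$$
\ell(\theta)\le\frac{Z}{4\theta}-\frac{\theta W}{4R}.
$$
Take $\theta=\max\{1,\sqrt{RZ/W}\}$. It lies in $[1,R]$ and makes $\ell(\theta)\le0$. If $\theta=1$, then $J\le1+Z+R$. Otherwise $J\le1+(\theta+R/\theta)Z\le1+(R+1)Z$. Both bounds suffice.

*Proof of (b).* Fix inputs $x_1$ of type $(r,1/(r+1))$ and $x_2$ of type $(2r^2,\sigma)$, where
$$
\sigma=\frac{\delta}{2r^2(1-\sqrt\delta/r)}.
$$
These are the two patients of the Introduction.

Suppose $h(x_1)\le h(x_2)$. Give them masses $w_1=\sqrt\delta/r$ and $w_2=1-w_1$, and take $G=\{x_1\}$. Lemma 2 gives $s(\delta)\le1+\sqrt\delta$. By (3),
$$
Z\ge\frac{rw_2}{1+\sqrt\delta\,(r+1)/(2r)}\ge\frac{r-\sqrt\delta}{1+\sqrt\delta}.
$$
Thus $(1+Z)/s(\delta)\ge(r+1)/(1+\sqrt\delta)^2$.

Suppose instead $h(x_2)<h(x_1)$. Take $w_1=1/(2\sqrt r)$ and $w_2=1/(4r^{3/2})$. Put the remaining mass $w_3>1/2$ on an input of type $(K-1,\beta)$, with $\beta=\delta/(w_3(K-1))$. With $G=\{x_1,x_2\}$, we get $s(\delta)\le1+\sqrt r$.

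Since $K-1\ge4r^3$, we have $\sigma/\beta\ge2rw_3$, and so $w_2\sigma/\beta\ge w_1w_3$. By (4),
$$
Z\ge2r^2w_1w_3=r^{3/2}-\frac r2-\frac14.
$$
Thus $(1+Z)/s(\delta)\ge(r^{3/2}-r/2)/(1+\sqrt r)\ge r-\frac32\sqrt r$. ∎

The profile in (a) was tuned to the population. Ordinary calibration can replace this tuning at a constant-factor cost.

**Corollary 1 (Conformal Implementation).** *Let $\delta\le1/8$ and $I=[\delta/2,2\delta]$. Compute $h^\circ$ and the label ranks from a pretrained model. Put $f=1+h^\circ/\mathbb Eh^\circ(X)$, or $f=1$ if this mean is zero; the mean involves no labels. Run split CP with*
$$S(x,y)=\frac{\operatorname{rank}(x,y)-1}{f(x)}.$$
*For any model, coverage is at least $1-\delta$ and set size is nondecreasing in $h^\circ$. If the model equals $p$, there is a variable $\varepsilon\sim\mathrm{Beta}(n+1-j,j)$ such that, whenever $\varepsilon\in I$, the mean size given the calibration data is at most*
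$$(2K^{1/3}+7)\,s(\varepsilon).$$

*Proof.* The set consists of the top $\min\{K,1+\lfloor\widehat qf(x)\rfloor\}$ labels. Together with Theorem 1, this gives the first assertion.

Let $F$ be the distribution function of the score. Representing the scores as quantile transforms of independent uniforms gives $\widehat q=F^{-1}(1-\varepsilon)$, with $\varepsilon$ of the stated law. If $\varepsilon\in I$, take $t,\theta$ from Theorem 2(a) at level $\varepsilon$. Then
$$q:=(K^{1/3}+3)s(\varepsilon)\ge1+t+\theta\,\mathbb Eh^\circ.$$
Hence $1+\lfloor qf\rfloor\ge1+t+\theta h^\circ$ almost surely. This gives $F(q)\ge1-\varepsilon$, so $\widehat q\le q$. The mean size is at most $1+2q$. ∎

By Chebyshev's inequality, $\mathbb P(\varepsilon\in I)\to1$ as $n\delta\to\infty$. By Theorem 1, the mean size of any split conformal predictor with continuous scores and nonempty sets is stochastically at least $s(\varepsilon)$.

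We next allow a tolerance $\Delta$ and a range of levels. This requires a second construction.

**Lemma 3 (Enlarging the Highest-Ranked Sets).** *Let $1\le k\le l\le K$ and $h(x)=T_x(k)-T_x(l)$. Let $m^*$ have mean $s$ and error at most $\delta$, and put $w=\mathbb P(m^*>k)$. There exist*

*(i) a $0$-concordant profile of mean $k+w(l-k)$, and*

*(ii) for integer $k$, a $(k-1)$-concordant profile of mean at most $s+ls/k$.*

*Both have error at most $\delta+s/l$, and at most $\delta$ if $l=K$.*

*Proof.* We may assume $m^*\le K$. Let $A=\{m^*>k\}$. Choose a threshold for $h$ and a function $\phi$ equal to $1$ above it, $0$ below it and a constant in $[0,1]$ at it, so that $\mathbb E\phi=w$. Then $\mathbb E[\phi h]\ge\mathbb E[\mathbf1_Ah]$.

Put $c=k$ for (i) and $c=\min\{m^*,k\}$ for (ii), and let $m=(1-\phi)c+\phi l$. The function $(1-\phi)k+\phi l$ is nondecreasing in $h$ and exceeds $m$ by an amount in $[0,k-c]$. This proves concordance. The bounds on the mean follow from $\mathbb E\phi=w\le s/k$.

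By convexity, $T_x(m)\le T_x(c)-\phi h$. The slope of $T_x$ beyond $l$ is at most $1/l$ in absolute value, so
$$
T_x(c)\le T_x(m^*)+\mathbf1_Ah+(m^*-l)_+/l.
$$
Combining the two inequalities and taking expectations bounds the error. ∎

**Theorem 3 (Tolerance and Range of Levels).** *Let $I=[\delta_-,\delta_+]$, $D=\Delta+1$ and*
$$
\Lambda=\min\left\{(\rho K)^{1/3},\ \sqrt K,\ \frac KD,\ \sqrt{\frac K{D\delta_-}}\right\}.
$$
*Then $\Lambda/24\le\Pi^*(I,\Delta)\le3\Lambda$.*

*Proof.* For the upper bound we treat the four terms in turn. Each is at least $1$.

1. Theorem 2(a) gives price at most $R+3\le3(\rho K)^{1/3}$.
2. Use Lemma 3(i) with $k=\sqrt K$ and $l=K$. Since $w\le(s-1)/(k-1)$, the mean is at most $\sqrt K\,s$.
3. Lemma 3(ii) with $k=D$ and $l=K$ gives price at most $1+K/D$.
4. Let $l=\sqrt{KD/\delta_-}$. If $l>K$, the fourth term exceeds the third. Otherwise, Lemma 3(ii) with $k=D$, followed by padding, gives price at most $1+l/D+K/(l\delta_-)=1+2\sqrt{K/(D\delta_-)}$.

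For the lower bound we may assume $\Lambda>24$. Put
$$
r=\lfloor\Lambda/3\rfloor,\quad M=2\max\{r,D\},\quad L=rM,\quad 
\sigma=\max\left\{\frac{2\delta_+}L,\frac{2r\delta_-}{K-1}\right\}.
$$
We have $r^3\le\rho K/27$, $r^2\le K/9$, $rD\le K/3$ and $r^2D\delta_-\le K/9$. Together with $L\ge2r^2$ and $K>576$, these give
$$
L\le K-1,\qquad\sigma\le\delta_+/r^2,\qquad L\sigma\le1/2. \tag{7}
$$
Fix $x_1$ of type $(M,1/(M+1))$ and $x_2$ of type $(L,\sigma)$.

If $h(x_1)\le h(x_2)$, use level $\delta_+$. Take $w_1=1/M$ and $w_2=\delta_+/(L\sigma)\le1/2$, and put the remaining mass on type $(1,0)$. With $G=\{x_1\}$, we have $s(\delta_+)\le2$ and $Q\ge M/2$. By (3) and (7),
$$
Z\ge\frac{1/2}{r\sigma/\delta_++\sigma(M+1)}\ge\frac r4. \tag{8}
$$

Otherwise use level $\delta_-$. Take $w_1=1/M$ and $w_2=1/L$. Put the remaining mass $w_3\ge1/2$ on type $(K-1,\beta)$, where $\beta=\delta_-/(w_3(K-1))\le\sigma/r$. With $G=\{x_1,x_2\}$, we have $s(\delta_-)\le3$ and $Q\ge L/2$. By (4), $Z\ge r/2$.

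In both cases the price is at least $(r+1)/8\ge\Lambda/24$. ∎

A function of $p(x)$ is *Schur-concave* if it is no larger at $p$ than at $p'$ whenever $p$ majorizes $p'$. Examples are the Shannon, Rényi and Tsallis entropies, Gini impurity, and one minus the largest probability.

**Theorem 4 (Entropies and Level-Free Measures).**

*(a) Every Schur-concave measure has $\Pi(h;\{\delta\},0)\ge\sqrt K/4$ at every level. The Schur-concave measure $T_x(\sqrt K)$ has price at most $\sqrt K$ at all levels.*

*(b) If $K$ is a perfect square, then $\Pi^*((0,1/4],0)=\sqrt K$.*

*(c) Shannon entropy has $\Pi(h;(0,1/4],0)\ge K/2$.*

*Proof.* The upper bounds are item 2 in the preceding proof.

(a) Let $M=\lfloor\sqrt{K-1}\rfloor$ and $\eta=\delta(M+1)/M\le1/2$. Take $x_1$ of type $(M,\eta/M)$ and $x_2$ of type $(K-1,\eta/(K-1))$. The first distribution majorizes the second, so $h(x_1)\le h(x_2)$. Use masses $1/(M+1)$ and $M/(M+1)$, with $G=\{x_1\}$. Then $s(\delta)\le2$, and (3) gives
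$$
Z\ge\frac{M}{(M+1)/M+M(M+1)/(K-1)}\ge\frac{M^2}{2(M+1)}\ge\frac{M-1}2.
$$
The price is at least $(M+1)/4\ge\sqrt K/4$.

(b) Let $k=\sqrt K$. Take $x_1$ of type $(k-1,1/k)$ and $x_2$ of type $(K-1,\sigma)$, and let $\sigma\to0$. In each case below, use the level defined in Lemma 2, which tends to zero.

If $h(x_1)\le h(x_2)$, use masses $\sqrt\sigma$ and $1-\sqrt\sigma$, with $G=\{x_1\}$. Then $s(\delta)\le1+o(1)$, while (3) gives $1+Z\ge k-o(1)$.

Otherwise, add an input of type $(K-1,\sigma^2)$ and use masses $(1-2\sigma,\sigma,\sigma)$, with $G=\{x_1,x_2\}$. Then $s(\delta)\le k+o(1)$, while (4) gives $1+Z\ge K-o(1)$. Both ratios are at least $\sqrt K-o(1)$.

(c) Repeat (b) with $k=2$. The entropy of $x_2$ tends to zero, so the second case applies and gives the ratio $K/2-o(1)$. ∎

Finally, we ask how much of the cost comes from insisting on the exact coverage target. Define $\Pi^*_\gamma(\delta)$ in the same way as $\Pi^*(\{\delta\},0)$, but let the concordant profile have error $\delta+\gamma$. The benchmark remains $s(\delta)$.

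**Theorem 5 (Relaxed Coverage).** *Let $0<\gamma\le\delta$ and $\Gamma=\min\{K^{1/3},\sqrt\delta/\gamma\}$. Then*
$$\Gamma/64\le\Pi^*_\gamma(\delta)\le5\Gamma.$$

*Proof.* Theorem 2 handles the first term of the upper bound. For the second, let
$$h(x)=\min\{t:T_x(t)\le\sqrt\delta\}.$$
Let $m^*$ be optimal at level $\delta$, with mean $s$. Put $k=2s\sqrt\delta/\gamma$ and $l=2s/\gamma$. Set $m=l$ where $h>k$, and $m=k$ elsewhere.

Error increases only where $m<m^*$. By Markov's inequality, inputs with $m=l$ add at most $s/l=\gamma/2$, and inputs with $m=k$ add at most $\sqrt\delta\,s/k=\gamma/2$. Moreover,
$$
\mathbb P(h>k)\le\mathbb P(m^*>k)+\mathbb P\big(T_X(m^*)>\sqrt\delta\big)\le\tfrac32\sqrt\delta.
$$
Hence $\mathbb Em\le k+\frac32\sqrt\delta\,l=5s\sqrt\delta/\gamma$.

For the lower bound, deterministic labels give ratio $1$, so assume $\Gamma>64$. Put
$$
r=\lfloor\Gamma/8\rfloor,\quad M=\max\{2r,\lceil6r^2\gamma/\delta\rceil\},\quad L=rM,\quad\sigma=\delta/r^2.
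$$
From $r\ge8$, $r^3\le K/512$ and $r\gamma\le\sqrt\delta/8\le1/16$, we obtain
$$
L\le6r^3\le K-1,\qquad L\sigma\le\max\{2\delta,\,6r\gamma+\delta/r\}\le\tfrac12,\qquad\gamma(M+1)\le\tfrac12.
$$
Fix $x_1$ of type $(M,1/(M+1))$ and $x_2$ of type $(L,\sigma)$.

If $h(x_1)\le h(x_2)$, use the first population in the proof of Theorem 3, with $\delta_+=\delta$ and $w_2=r/M\le1/2$. Now $Q=M-\gamma M(M+1)\ge M/2$, so (8) still holds. The ratio is at least $(r+4)/8$.

Otherwise take $w_1=1/3$ and $w_2=1/(3r)$. Put the remaining mass $w_3\ge1/2$ on type $(K-1,\beta)$, where $\beta=\delta/(w_3(K-1))\le\sigma/r$. With $G=\{x_1,x_2\}$, we have $s(\delta)\le1+2M/3\le M$ and $Q=L-3r\gamma/\sigma\ge L/2$. By (4), $Z\ge L/6$, so the ratio is at least $r/6$.

Both ratios are at least $(r+1)/8\ge\Gamma/64$. ∎

### Interpretation of the Bounds

**Interval width.** Say that the intervals (1) *accommodate* $h$ if, for every realization of the predictor, some nondecreasing rescaling $g$ places $g(h(x))$ in the interval reported at each $x$. Put $\kappa=K/((1-\delta)(n+1))$. The function $\mathcal L$ has slope $(1-\delta)/K$, and $\mathcal H-\mathcal L$ lies between $1/(n+1)$ and $2/(n+1)$. Accommodation therefore implies $\lfloor2\kappa\rfloor$-concordance.

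Conversely, a $\lfloor\kappa\rfloor$-concordant profile gives accommodation after common rounding, with
$$g(t)=\sup\{\mathcal L(|\mathcal C(x)|):h(x)\le t\}.$$
For $n\ge1/\delta$, Theorem 3 then shows that the optimal price of accommodation is
$$
\Theta\big(\min\{K^{1/3},\sqrt{n/\delta}\}\big).
$$
More calibration data narrows the intervals and raises this price. Once $n$ is of order $\delta K^{2/3}$, their width saves only a constant factor over exact agreement.

**Entropy.** Lemma 3(i) with $k=l=\min\{K,\sqrt{K/\delta}\}$, followed by padding, shows that sets of constant size have price at most $2\sqrt{K/\delta}$. At a fixed level, following entropy thus has the same worst-case growth in $K$ as using one size for every input. To do better, a measure must sometimes call a more diffuse distribution less uncertain. The cutoff in (5) does this by ignoring probability that is spread too thinly to be worth covering.

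**Scope.** The bounds concern the worst population, and agreement may be cheap on a particular dataset. A measure fitted to both the population and the level has price one, since it can equal the optimal profile. The lower bounds apply to measures carried unchanged from one population to another, as pretrained Bayesian and evidential scores usually are.

## Conclusion

Making conformal set size agree with an instance-wise uncertainty measure costs a factor of order $K^{1/3}$ in the worst case. A truncated count of plausible labels attains this order, with the optimal leading constant at small error levels, and it has a split conformal implementation. Entropy-type measures cost at least $\sqrt K/4$.

Two questions remain open. At a fixed level, Theorem 2 determines the leading constant only within a factor $(1+\sqrt\delta)^2$. We also have not determined the cost of requiring high rank correlation in place of agreement on every pair of inputs.
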